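\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\qed}{\hfill\rule{.1in}{.1in}\medskip}
\newcommand{\pf}[1]{\noindent{\bf Proof of #1:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Generic Planar Rigid Formations with Small Mismatches are Problematic from Almost Every Initial State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an {\em undirected formation}, the agents at both ends of each edge of a graph regulate the length of that edge. Mou, Morse, Belabbas, Sun and Anderson showed that under the standard gradient law, almost any small disagreement about the desired lengths makes an unaligned, infinitesimally rigid planar formation rotate forever, provided it starts near its target. This paper removes the restriction on the initial state. For every minimally rigid graph in the plane, a generic target and almost every sufficiently small mismatch, the trajectory from almost every initial state converges exponentially fast to a rigid rotation with nonzero constant angular speed. The same is true on every rigid graph if the edge gains are also generic, or if the nominal distances are given a small generic perturbation. The agents may be kinematic points, or they may have unequal masses and damping coefficients. The limiting shape is close to a local minimum of the formation potential, which need not be the target. The main step is to prove that in each of these cases the potential is a Morse--Bott function whose local minima are all nondegenerate modulo rigid motions.
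\end{abstract}

\section{Introduction}

A group of mobile agents can hold a shape by regulating the distances along the edges of a rigid graph. The gradient law of Krick, Broucke and Francis \cite{krick} does this using only the relative positions of neighbors. Since each distance is regulated by two agents, the law presumes that the two agree exactly on its desired value.

The effect of a disagreement was determined for triangles in \cite{triangle}, and for general planar formations by Mou, Morse, Belabbas, Sun and Anderson \cite{mou}. The main result of \cite{mou}, Theorem 5, concerns kinematic agents which start near an infinitesimally rigid target. For a small mismatch they converge exponentially fast to a rigid motion. If the target is ``unaligned,'' meaning that no two of the lines through pairs of its points are parallel, then for almost every small mismatch this motion is a rotation with nonzero speed.

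Later work recast these motions as relative equilibria \cite{helmke}, and extended the analysis to three dimensions \cite{sun} and to double integrators \cite{taming}. Mismatches within one nondegenerate simplex were shown to generate all small rigid velocities in \cite{few}. The recent theory in \cite{marina} treats distances, bearings, displacements and angles together and gives the limiting velocity to first order. To our knowledge, the available convergence theorems for mismatched distances on general rigid graphs are all local.

A global theorem requires an understanding of all the critical points of the potential, including the incorrect ones. These were studied by equivariant Morse theory in \cite{morse}. For triangulated Laman graphs and a class of potentials which keep neighbors apart, they are generically nondegenerate \cite{chen,triangulated}. For the potential used in \cite{krick,mou} this is false: we will exhibit a minimally rigid graph on which an open set of targets gives a continuum of critical shapes. There can also be incorrect local minima \cite{song}. If one of these were flexible, a mismatch might keep changing the shape of the formation for an open set of initial states.

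We show that on a rigid graph, flexible local minima generically do not occur, and from this we obtain a global version of the theorem of \cite{mou}. Consider any one of the following situations.
\begin{itemize}
\item The graph is minimally rigid, the positive edge gains are arbitrary, and the target is generic. With unit gains this is exactly the control law of \cite{mou}.
\item The graph is rigid, and the target and the gains are generic.
\item The graph is rigid, the positive gains are arbitrary, and the nominal distances are a small generic perturbation of those of a generic target.
\end{itemize}
Then for almost every sufficiently small mismatch, the trajectories from an open set of initial states {\em of full measure} converge exponentially fast to rigid rotations with nonzero speed (Theorem \ref{main}). Some initial states must be excluded, since agents whose positions and velocities are confined to a line stay on it.

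The analysis also addresses two conjectures made at the end of \cite{mou}. The local theorem holds at every infinitesimally rigid target, aligned or not (Corollary \ref{aligned}). Moreover, the local and global theorems both hold for second-order agents with unequal masses and damping coefficients. The local arguments are close to those in \cite{helmke,sun,few,marina}; the principal new results are Theorems \ref{generic} and \ref{main}.

\subsection{Organization}

Terminology is fixed in \S\ref{GR}, and the closed-loop system is described in \S\ref{UF}. In \S\ref{CP} we determine the generic structure of the critical points of the potential. In \S\ref{RS} we show that under a small mismatch every trajectory ends up near one critical manifold, and that almost none ends up near a manifold of saddles. The motion near a minimum is described in \S\ref{EA}, and the main result is stated and proved in \S\ref{NEA}.

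\subsection{Graph Rigidity}\label{GR}

Throughout, $\G$ is a connected simple graph with $n\geq3$ vertices and $m$ edges. Edge $k$ is given a head $i_k$ and a tail $j_k$. A {\em multi-point} $x\in\R^{2n}$ lists $n$ positions $x_i\in\R^2$, and its {\em edge vectors} are $z_k=x_{i_k}-x_{j_k}$. Its {\em orbit} is the set of its images under translations and rotations. The {\em edge function} $\phi:\R^{2n}\to\R^m$ has components $\|z_k\|^2$, and the vectors in its image are called {\em realizable}. The formation $\{\G,x\}$ is {\em infinitesimally rigid} if the derivative of $\phi$ at $x$ has rank $2n-3$ \cite{asimow}. The graph is {\em rigid} if such an $x$ exists, and {\em minimally rigid} if in addition $m=2n-3$.

A prime denotes transposition, $T_\theta$ is rotation through $\theta$, $J=T_{\pi/2}$, and $p\wedge q=\det[\,p\;\;q\,]$ for $p,q\in\R^2$.

A property holds for {\em generic} values of a parameter if it holds outside a closed semialgebraic set of lower dimension. Such a set is nowhere dense and has measure zero. We use the following standard facts \cite[Chapters 2 and 9]{bcr}, with $\dim\emptyset=-1$.
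\begin{itemize}
\item[(S1)] A semialgebraic set $\mathcal A$ is a finite disjoint union of smooth semialgebraic manifolds. If $\mathcal A\neq\emptyset$, then $\dim(\bar{\mathcal A}\setminus\mathcal A)<\dim\mathcal A$.
\item[(S2)] A smooth semialgebraic map sends the set of points at which its rank is less than $r$ to a set of dimension less than $r$.
\item[(S3)] Let $\mathcal A\to\mathcal B$ be a semialgebraic surjection of nonempty sets. If all fibers have dimension at most $r$, then $\dim\mathcal A\leq\dim\mathcal B+r$. If all have dimension at least $r$, then $\dim\mathcal A\geq\dim\mathcal B+r$.
\end{itemize}

\section{Undirected Formations}\label{UF}

Agent $i$ obeys
\begin{equation}\label{agent}
M_i\ddot x_i+c_i\dot x_i=u_i,\qquad c_i>0.
\end{equation}
We assume that either every $M_i$ is zero (the {\em kinematic case}, with state $x$) or every $M_i$ is positive (the {\em inertial case}, with state $(x,\dot x)$).

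Edge $k$ has a gain $\kappa_k>0$ and a nominal squared length $a_k>0$. Its head aims for the squared length $a_k$, while its tail aims for $a_k-\mu_k$. The vector $\mu\in\R^m$ is the {\em mismatch}. The controls are
\[
u_i=-\sum_{k:\,i_k=i}\kappa_k(\|z_k\|^2-a_k)z_k+\sum_{k:\,j_k=i}\kappa_k(\|z_k\|^2-a_k+\mu_k)z_k .
\]
Define the {\em potential} $V$ and the matrix $S_\mu$ by
\[
V(x)=\frac14\sum_k\kappa_k(\|z_k\|^2-a_k)^2,\qquad (S_\mu x)_i=\sum_{k:\,j_k=i}\kappa_k\mu_kz_k .
\]
With $M={\rm diag}\{M_iI_2\}$ and $C={\rm diag}\{c_iI_2\}$, the {\em overall system} is
\begin{equation}\label{overall}
M\ddot x+C\dot x=-\nabla V(x)+S_\mu x .
\end{equation}
If $a=\phi(y)$, we call $y$ a {\em target}. The system of \cite{mou} is the case $M=0$, $C=I$, $\kappa_k=1$, $a=\phi(y)$.

Let $\mathcal X=\{x:\sum_ix_i=0\}$. Since $V$ is invariant under translations, it is determined by its restriction to $\mathcal X$. A critical point $x\in\mathcal X$ is a {\em nondegenerate minimum} if $x\neq0$ and the Hessian of $V|_{\mathcal X}$ at $x$ is positive semidefinite, with kernel spanned by the infinitesimal rotation $(Jx_1,\ldots,Jx_n)$. We call $(a,\kappa)$ {\em regular} if the following two conditions hold.
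\begin{itemize}
\item[(R1)] $V|_{\mathcal X}$ is a Morse--Bott function. That is, near each critical point the critical set is a manifold whose tangent space is the kernel of the Hessian.
\item[(R2)] Every critical point with a positive semidefinite Hessian is a nondegenerate minimum.
\end{itemize}

\noindent{\bf Example:} Let agents 1 and 2 be adjacent to each other and to all the other agents, and let there be no further edges. This graph is minimally rigid. Take unit gains and label the $a_k$ by their endpoints. A multi-point with
\[
x_1=x_2=0,\qquad \|x_j\|^2=\tfrac12(a_{1j}+a_{2j})\quad(j\geq3),\qquad \sum_{j\geq3}(a_{2j}-a_{1j})x_j=0
\]
is critical. These equations describe closed polygons with $n-2$ prescribed side lengths. Suppose the target points $y_3,\ldots,y_n$ are close to a point which is not equidistant from $y_1$ and $y_2$. Then the side lengths are nearly equal, and the polygons form an $(n-5)$-dimensional family modulo rotations. Thus for $n\geq6$, (R1) cannot be strengthened to say that the critical orbits are generically isolated.

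\section{Critical Points of the Potential}\label{CP}

This section is devoted to the following theorem.

\begin{theorem}\label{generic}
Let $\G$ be rigid.
\begin{enumerate}
\item For every $\kappa$, the pair $(a,\kappa)$ is regular for generic $a\in(0,\infty)^m$.
\item If $\G$ is minimally rigid, then for every $\kappa$ the pair $(\phi(y),\kappa)$ is regular for generic $y$.
\item The pair $(\phi(y),\kappa)$ is regular for generic $(y,\kappa)\in\R^{2n}\times(0,\infty)^m$.
\end{enumerate}
\end{theorem}

The proof is given in \S\ref{GP}, after two preparatory steps.

\subsection{Stresses}

Let $\Z\subset\R^m$ be the space of vectors $(t_{i_k}-t_{j_k})_{k=1}^m$ with $t\in\R^n$. It has dimension $n-1$, and no coordinate vanishes identically on it. Collecting the first and second coordinates of the edge vectors in $z^1$ and $z^2$ identifies $\mathcal X$ linearly with the space $\Z^2=\Z\times\Z$ of pairs $z=(z^1,z^2)$. The infinitesimal rotation becomes $z^\perp=(-z^2,z^1)$.

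Write $p\circ q$ for the componentwise product in $\R^m$. For pairs $u,v$ of vectors in $\R^m$, put
\[
u\cdot v=u^1\circ v^1+u^2\circ v^2\in\R^m .
\]
Thus $\phi(z)=z\cdot z$. For $\sigma\in\R^m$ define
\begin{align*}
K(\sigma)&=\{p\in\Z:\ \sigma'(p\circ q)=0\text{ for all }q\in\Z\},\\
L(\sigma)&={\rm span}\{p\circ q:\ p,q\in K(\sigma)\}.
\end{align*}
Note that $\sigma\perp L(\sigma)$. The square of a subspace always means its Cartesian square. We call $(\sigma,z)$ a {\em stressed pair} if $z\in K(\sigma)^2$; this says that $\sigma$ is an equilibrium stress of $z$. For such a pair let
\begin{align*}
Q_{\sigma,z}(u,v)&=2\big(\kappa\circ(z\cdot u)\big)'(z\cdot v)+\sigma'(u\cdot v),\qquad u,v\in\Z^2,\\
N_{\sigma,z}&=\{u\in K(\sigma)^2:\ z\cdot u=0\}.
\end{align*}
It follows from the definitions that
\begin{equation}\label{N}
N_{\sigma,z}=\{u\in\ker Q_{\sigma,z}:\ z\cdot u=0\}.
\end{equation}
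The derivative of $V$ at $z$ is $v\mapsto\sigma'(z\cdot v)$, where
\begin{equation}\label{sigma}
\sigma=\kappa\circ(z\cdot z-a).
\end{equation}
Hence $z$ is critical exactly when it forms a stressed pair with this $\sigma$, and the Hessian is then $Q_{\sigma,z}$.

For a set $F$ of edges, let $\R^F\subset\R^m$ be the corresponding coordinate subspace and $\pi_F$ the orthogonal projection onto it. By (S1), we can partition $\R^m$ into finitely many smooth semialgebraic manifolds, called {\em strata}, on each of which all the numbers $\dim\pi_FK(\sigma)$ and $\dim\pi_FL(\sigma)$ are constant. Fix such a partition.

Over a stratum $\W$ the spaces $K(\sigma)$ form a smooth vector bundle, being the kernels of a matrix of constant rank. Let $\sigma(t)$ be a curve in $\W$, and let $p(t),q(t)\in K(\sigma(t))$ be smooth. Differentiating $\sigma'(p\circ q)=0$ gives $\dot\sigma'(p\circ q)=0$, since the other two terms vanish by the definition of $K$. Consequently every stressed pair with $\sigma\in\W$ satisfies
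\begin{equation}\label{incl}
T_\sigma\W\subset L(\sigma)^\perp,\qquad z\cdot K(\sigma)^2\subset L(\sigma),
\end{equation}
where $T_\sigma\W$ is the tangent space. We call the pair {\em full} if both inclusions are equalities.

\begin{lemma}\label{full}
The set
\[
\Lambda=\{(\sigma,z\cdot z):\ (\sigma,z)\text{ is stressed but not full}\}
\]
is semialgebraic and has dimension less than $m$. If $(\sigma,z)$ is full, then near $z$ the set
\begin{equation}\label{fiber}
\{\hat z\in K(\sigma)^2:\ \hat z\cdot\hat z=z\cdot z\}
\end{equation}
is a manifold whose tangent space at $z$ is $N_{\sigma,z}$.
\end{lemma}

\pf{Lemma \ref{full}} The stressed pairs with $\sigma\in\W$ form a smooth semialgebraic manifold. On it, the map $(\sigma,z)\mapsto(\sigma,z\cdot z)$ has rank $\dim\W+\dim(z\cdot K(\sigma)^2)$. By \eqref{incl} this is at most $m$, with equality exactly at the full pairs. The first claim follows from (S2). For a full pair, the map $\hat z\mapsto\hat z\cdot\hat z$ from $K(\sigma)^2$ to $L(\sigma)$ is a submersion at $z$, which gives the second claim. \qed

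\subsection{Rigidity of Minima}

The manifold \eqref{fiber} may contain many different shapes, as it does in the example. The next proposition excludes this at a minimum.

\begin{proposition}\label{rigid}
Let $\G$ be rigid and let $(\sigma,z)$ be full. Suppose that $Q_{\sigma,z}$ is positive semidefinite, and that $\sigma_k\leq0$ whenever $z_k=0$. Then every edge vector $z_k$ is nonzero and $N_{\sigma,z}={\rm span}\{z^\perp\}$.
\end{proposition}

The proof depends on a decomposition of the edge set and on two lemmas. Fix a full pair, let $\W$ be the stratum of $\sigma$, and write $K=K(\sigma)$ and $L=L(\sigma)$.

Let $E_0=\{k:z_k=0\}$. Since $p\circ p\in L=z\cdot K^2$ for $p\in K$, every vector in $K$ vanishes on $E_0$. Partition the remaining edges into as many nonempty blocks $E_1,\ldots,E_b$ as possible, subject to
\[
L=\pi_{E_1}L\oplus\cdots\oplus\pi_{E_b}L .
\]
If no edges remain, take $b=0$. For $0\leq i\leq b$ put $\pi_i=\pi_{E_i}$, $K_i=\pi_iK$, $L_i=\pi_iL$ and $\Z_i=\pi_i\Z$. Then $K_0=0$ and $L_i=z\cdot K_i^2\subset L$.

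The first two parts of the next lemma can be derived from Kneser's theorem for componentwise products \cite{kneser}. We give a direct proof.

\begin{lemma}\label{kn}
Let $i,j\geq1$ be block indices.
\begin{enumerate}
\item $\dim L_i=2\dim K_i-1$.
\item If $g\in\R^{E_i}$ and $g\circ K\subset L_i$, then $g\in K_i$.
\item If $i\neq j$, then $(\pi_i+\pi_j)K=K_i\oplus K_j$.
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{kn}} The space $A=\{g\in\R^{E_i}:g\circ K\subset L_i\}$ contains $K_i$. The map $u\mapsto z\cdot u$ sends both $A^2$ and $K_i^2$ onto $L_i$.

Suppose $u\in A^2$ and $z\cdot u=0$. The planar vectors $z_k$, $k\in E_i$, are nonzero, so $u=(-\theta\circ z^2,\theta\circ z^1)$ for some $\theta\in\R^{E_i}$. Therefore
\[
\theta\circ L_i=\theta\circ(z^1\circ K+z^2\circ K)=u^2\circ K+u^1\circ K\subset L_i .
\]
The projections onto the level sets of $\theta$ in $E_i$ are polynomials in multiplication by $\theta$, so they also preserve $L_i$. By the maximality of $b$, the vector $\theta$ is constant on $E_i$.

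The kernel on $A^2$ is thus spanned by $\pi_iz^\perp$, which lies in $K_i^2$. Hence $2\dim A-1=\dim L_i=2\dim K_i-1$. This proves 1) and 2).

For 3), let $\hat K=(\pi_i+\pi_j)K\subset K_i\oplus K_j$. The map $u\mapsto z\cdot u$ sends $\hat K^2$ onto $L_i\oplus L_j$ and kills $(\pi_i+\pi_j)z^\perp\neq0$. By 1),
\[
2\dim\hat K-1\geq2\dim K_i+2\dim K_j-2 .
\]
Since dimensions are integers, $\dim\hat K\geq\dim K_i+\dim K_j$. \qed

The second lemma says that, to first order, a change of stress in one block does not move the spaces $K_j$ of the other blocks.

\begin{lemma}\label{dec}
Let $i\geq1$, let $\eta\in\R^{E_i}$ be orthogonal to $L_i$, and let $p\in K$. There is a $g\in\Z$ such that
\begin{equation}\label{g}
\sigma'(g\circ q)=-\eta'(p\circ q)\quad\text{for all }q\in\Z,
\end{equation}
and such that $\pi_jg\in K_j$ for every $j\in\{0,\ldots,b\}$ other than $i$.
\end{lemma}

\pf{Lemma \ref{dec}} We have $\eta\in L^\perp=T_\sigma\W$. Choose a curve $\sigma(t)$ in $\W$ with $\sigma(0)=\sigma$ and $\dot\sigma(0)=\eta$, and a smooth $p(t)\in K(\sigma(t))$ with $p(0)=p$. Put $g=\dot p(0)$. Differentiating $\sigma(t)'(p(t)\circ q)=0$ gives \eqref{g}. Since $\dim\pi_0K(\cdot)$ is constant on $\W$, we have $\pi_0p(t)=0$, and so $\pi_0g=0$.

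Now fix $j\geq1$ with $j\neq i$. Equation \eqref{g} determines $g$ modulo $K$, and it involves $p$ only through $\pi_ip$. By Lemma \ref{kn}, part 3), we may therefore assume that $\pi_jp=0$ when checking that $\pi_jg\in K_j$.

The constancy of dimensions on $\W$ implies that for every $\hat\sigma\in\W$,
\[
L(\hat\sigma)=\bigoplus_{l=1}^b\pi_lL(\hat\sigma),\qquad T_{\hat\sigma}\W=L(\hat\sigma)^\perp .
\]
Indeed, in each equation one inclusion always holds, and the dimensions agree at $\sigma$. It follows that
\begin{equation}\label{proj}
\pi_jT_{\hat\sigma}\W=\R^{E_j}\cap L(\hat\sigma)^\perp ,
\end{equation}
and that this space has constant dimension. By the constant rank theorem, $\pi_j$ maps a neighborhood of $\sigma$ in $\W$ onto a manifold $\W_j$ whose tangent space at $\pi_j\hat\sigma$ is \eqref{proj}.

Take any $\zeta\in\R^{E_j}$ orthogonal to $L_j$. Extend it to a smooth tangent vector field on $\W_j$, and let $\zeta(t)$ be the value of this field at $\pi_j\sigma(t)$. Because $\pi_j\eta=0$, we have $\dot\zeta(0)=0$. Given $q\in K$, extend it to a smooth $q(t)\in K(\sigma(t))$. By \eqref{proj}, $\zeta(t)'(p(t)\circ q(t))=0$. Differentiation at $t=0$ yields
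\[
\zeta'(g\circ q)+\zeta'(p\circ\dot q(0))=0 .
\]
The second term vanishes because $\pi_jp=0$. As $\zeta$ and $q$ are arbitrary, $(\pi_jg)\circ K\subset L_j$. Lemma \ref{kn}, part 2), gives $\pi_jg\in K_j$. \qed

\pf{Proposition \ref{rigid}} Consider the natural linear map
\[
\Gamma:\ \Z/K\longrightarrow\bigoplus_{i=1}^b\Z_i/K_i ,
\]
and put $t_i=\dim\Z_i-\dim K_i$. We will show that $\Gamma$ is an isomorphism and then count dimensions.

To prove injectivity, let $q\in\Z$ satisfy $\pi_iq\in K_i$ for all $i\geq1$. Then $z^1\circ q\in\bigoplus_iL_i=z\cdot K^2$. Hence there is a $u_0\in K^2$ such that $u=(q,0)-u_0$ satisfies $z\cdot u=0$. For $i\geq1$ the vector $\pi_i(q\circ q)$ lies in $L$, which is orthogonal to $\sigma$. Thus
\[
Q_{\sigma,z}(u,u)=\sigma'(q\circ q)=\sum_{k\in E_0}\sigma_kq_k^2\leq0 .
\]
Semidefiniteness gives $u\in\ker Q_{\sigma,z}$. By \eqref{N}, $u\in K^2$, and so $q\in K$.

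To prove surjectivity, fix $i\geq1$ and let
\[
D_i=\{g\in\Z:\ \pi_jg\in K_j\text{ for all }j\in\{0,\ldots,b\},\ j\neq i\}.
\]
Consider the functionals $q\mapsto\eta'(p\circ q)$ on $\Z$, with $\eta$ and $p$ as in Lemma \ref{dec}. By Lemma \ref{kn}, part 2), their common kernel is $\{q:\pi_iq\in K_i\}$, so they span a space of dimension $t_i$. By Lemma \ref{dec}, they all lie in the image of $D_i$ under the linear map which sends $g$ to the functional $q\mapsto\sigma'(g\circ q)$. This map has kernel $K$, so $\dim(D_i/K)\geq t_i$. But $\Gamma$ maps $D_i/K$ injectively into the $i$th summand, which has dimension $t_i$. It therefore maps $D_i/K$ onto that summand.

Hence $\Gamma$ is an isomorphism, and $\Z=K+\sum_iD_i$. Every vector in this sum vanishes on $E_0$, so $E_0$ is empty. Moreover
\begin{equation}\label{count}
\sum_it_i=n-1-\dim K .
\end{equation}

The last step is the elementary half of the covering criterion for planar rigidity \cite{lovasz}. Since $\G$ is rigid, some $y\in\Z^2$ satisfies $\dim(y\cdot\Z^2)=2n-3$. This condition is open, so we may assume that all edge vectors of $y$ are nonzero. Now $y\cdot\Z^2\subset\bigoplus_iy\cdot\Z_i^2$, and $u\mapsto y\cdot u$ kills the nonzero vector $\pi_iy^\perp\in\Z_i^2$. By Lemma \ref{kn}, part 1), and \eqref{count},
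\[
2n-3\leq\sum_i(2\dim\Z_i-1)=\sum_i(2t_i+\dim L_i)=2(n-1-\dim K)+\dim L .
\]
Thus $\dim N_{\sigma,z}=2\dim K-\dim L\leq1$. Since $0\neq z^\perp\in N_{\sigma,z}$, the proposition follows. \qed

\subsection{Generic Parameters}\label{GP}

When $\G$ has redundant edges, a realizable $a$ is not generic in $\R^m$. To deal with this case we use the following version of an observation of Connelly \cite{connelly}, which is proved in the appendix. For a set $F$ of edges, let $r_F$ be the maximal rank of $\pi_F\phi$, and let $\mathcal S_F(y)$ be the orthogonal complement of $\pi_F(y\cdot\Z^2)$ in $\R^F$.

\begin{lemma}\label{con}
For generic $y\in\Z^2$, the following statements hold for every $F$ and every $z\in\Z^2$ with $\pi_F(z\cdot z)=\pi_F(y\cdot y)$.
\begin{enumerate}
\item $\pi_F(z\cdot\Z^2)=\pi_F(y\cdot\Z^2)$, and this space has dimension $r_F$.
\item If $\tau\in\mathcal S_F(y)$, then $K(\tau)^2$ contains $z$ and every $u\in\Z^2$ with $\pi_F(z\cdot u)=0$.
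\end{enumerate}
\end{lemma}

\pf{Theorem \ref{generic}} We begin with two general observations.

First, to verify (R1) it suffices to find, through each critical point, a manifold of critical points whose tangent space there is the kernel of the Hessian. Indeed, if the Hessian has rank $r$, choose $r$ components of the gradient with independent differentials. Their common zero set is locally a manifold of codimension $r$ which contains the critical set. It contains the given manifold, which has the same dimension, so locally all three sets coincide.

Second, let the parameter be $a$ in case 1) and $(y,\kappa)$, with $y\in\Z^2$, in case 3). Apply (S1) to the set of pairs consisting of a parameter and a critical point $z$. By (S2), over a generic parameter the projection of each resulting manifold to the parameter space is a submersion. We may therefore differentiate the equation $\sigma'(z\cdot v)=0$, with $\sigma$ given by \eqref{sigma}, in any parameter direction. This gives
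\[
Q_{\sigma,z}(\dot z,v)+\big(\dot\kappa\circ(z\cdot z-a)-\kappa\circ\dot a\big)'(z\cdot v)=0
\]
for some $\dot z$ and all $v\in\Z^2$. In particular, for every parameter direction,
\begin{equation}\label{sard}
\big(\dot\kappa\circ(z\cdot z-a)-\kappa\circ\dot a\big)'(z\cdot v)=0,\qquad v\in\ker Q_{\sigma,z}.
\end{equation}

{\em Case 1).} Here $\dot\kappa=0$ and $\dot a$ is arbitrary. By \eqref{sard} and \eqref{N}, $\ker Q_{\sigma,z}=N_{\sigma,z}$ at every critical point. By Lemma \ref{full}, a generic $a$ also avoids the image of $\Lambda$ under $(\sigma,\ell)\mapsto(\ell_k-\sigma_k/\kappa_k)_{k=1}^m$. Every critical point then gives a full pair. The manifold \eqref{fiber} consists of critical points, so (R1) holds. If $z_k=0$, then $\sigma_k=-\kappa_ka_k<0$, so Proposition \ref{rigid} gives (R2).

{\em Case 2).} For a minimally rigid graph, $\phi$ is a submersion outside a proper algebraic set. The preimage of the exceptional set of case 1) therefore has lower dimension.

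{\em Case 3).} Restrict $y$ to the generic set of Lemma \ref{con}, and assume that its edge vectors are nonzero. For a set $F$ of edges, let $\mathcal J_F$ consist of all $(y,\kappa,\ell,\tau)$ such that
\[
\{k:\ \ell_k=(y\cdot y)_k\}=F,\qquad\tau\in\mathcal S_F(y),\qquad\big(\kappa\circ(\ell-y\cdot y)+\tau,\ \ell\big)\in\Lambda .
\]
The displayed point of $\Lambda$ determines $\ell$ and $\tau$. It confines $y$ to a fiber of $\pi_F\phi$, of dimension $2n-2-r_F$. Together with $y$, it determines $\kappa_k$ for $k\notin F$. By (S3) and Lemma \ref{full},
\[
\dim\mathcal J_F<m+(2n-2)+|F|-r_F .
\]
The parameter space has dimension $m+2n-2$. By (S3) again, for generic $(y,\kappa)$ and every $F$, the fiber of $\mathcal J_F$ over $(y,\kappa)$ has dimension less than $|F|-r_F=\dim\mathcal S_F(y)$.

Fix such a parameter, at which \eqref{sard} also holds. Let $z$ be critical, define $\sigma$ by \eqref{sigma}, and put $F=\{k:\sigma_k=0\}$. Let $v\in\ker Q_{\sigma,z}$. Varying $\kappa$ in \eqref{sard} shows that $z\cdot v$ vanishes off $F$. By Lemma \ref{con} we can choose $\dot y$ so that $\dot a=2y\cdot\dot y$ agrees with $z\cdot v$ on $F$. Then \eqref{sard}, with $\dot\kappa=0$, gives $z\cdot v=0$. Thus $\ker Q_{\sigma,z}=N_{\sigma,z}$ in this case too.

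For $\tau\in\mathcal S_F(y)$, Lemma \ref{con} shows that $(\sigma+\tau,z)$ is a stressed pair. It also shows that replacing $\sigma$ by $\sigma+\tau$ changes neither $N_{\sigma,z}$ nor the set \eqref{fiber}. By the bound on the fiber of $\mathcal J_F$, there are arbitrarily small $\tau\in\mathcal S_F(y)$ for which $(\sigma+\tau,z)$ is full. (If $\mathcal S_F(y)=0$, that fiber is empty and $\tau=0$ will do.) Lemma \ref{full} now gives (R1).

Suppose finally that $Q_{\sigma,z}$ is positive semidefinite. It is then positive definite on a complement of $N_{\sigma,z}$, and for small $\tau$ so is $Q_{\sigma+\tau,z}$. The latter form has $N_{\sigma,z}$ in its kernel, so it is positive semidefinite. If $z_k=0$, then $k\notin F$ and $(\sigma+\tau)_k=-\kappa_ka_k<0$. Proposition \ref{rigid}, applied to $(\sigma+\tau,z)$, gives (R2). \qed

\section{Reduced System}\label{RS}

Let $P$ be the orthogonal projection onto $\mathcal X$, and put $\xi=Px$ and $v=\dot x$. The {\em reduced state} is $s=\xi$ in the kinematic case and $s=(\xi,v)$ in the inertial case. It satisfies a polynomial equation $\dot s=f(s,\mu)$, which in the two cases reads
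\begin{gather*}
\dot\xi=PC^{-1}\big(-\nabla V(\xi)+S_\mu\xi\big),\\
\dot\xi=Pv,\qquad M\dot v=-Cv-\nabla V(\xi)+S_\mu\xi .
\end{gather*}
We regard a critical point of $V|_{\mathcal X}$ as a reduced state, with $v=0$ in the inertial case, and write $\mathcal C$ for the set of these states. Since $\G$ is connected, $\xi'\nabla V(\xi)=\sum_k\kappa_k(\|z_k\|^2-a_k)\|z_k\|^2$ grows like $\|\xi\|^4$. Hence $\|\nabla V(\xi)\|$ grows like $\|\xi\|^3$, and $\mathcal C$ is compact.

If $(a,\kappa)$ is regular, then $\mathcal C$ has finitely many components. Each is a compact manifold along which the Hessian has constant rank, and hence constant signature. By (R2), a component is either the circle of rotations of a nondegenerate minimum, or a {\em saddle component}, along which the Hessian has a negative eigenvalue.

Put $A(s)=\frac{\partial f}{\partial s}(s,0)$. The next lemma is a form of the classical Kelvin--Tait--Chetaev theorem, and is proved in the appendix.

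\begin{lemma}\label{spec}
At a nondegenerate minimum, $0$ is an algebraically simple eigenvalue of $A$ and all other eigenvalues have negative real parts. If $(a,\kappa)$ is regular, then along each saddle component the number of eigenvalues of $A$ with positive real part is constant and nonzero.
\end{lemma}

\subsection{Global Behavior}

The mismatched system is not a gradient system, but it retains the following property of one.

\begin{proposition}\label{trap}
Let $(a,\kappa)$ be regular and let $r>0$. There is a $\delta>0$ such that if $\|\mu\|<\delta$, every solution of the reduced system exists on $[0,\infty)$ and eventually remains at distance less than $r$ from a single component of $\mathcal C$.
\end{proposition}

\pf{Proposition \ref{trap}} In the kinematic case put $U=V$ and $\psi=\|\nabla V\|$. In the inertial case put
\[
h(\xi)=\frac{\nabla V(\xi)}{1+\|\xi\|^2},\qquad U=\tfrac12v'Mv+V+\epsilon v'Mh,\qquad\psi^2=\|v\|^2+\|h\|^2 .
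\]
The function $h$ has a bounded Jacobian $Dh$, its norm grows like $\|\xi\|$, and $h'\nabla V\geq\|h\|^2$. In the inertial case,
\[
\dot U=-v'Cv+\epsilon\big(v'M(Dh)Pv-h'Cv-h'\nabla V\big)+(v+\epsilon h)'S_\mu\xi .
\]
Fix a small $\epsilon>0$. In both cases $U$ is proper, bounded below, and constant on each component of $\mathcal C$. In both cases there are $\gamma,\beta>0$ such that
\[
\dot U\leq-2\gamma\psi^2+\beta\|\mu\|\,\|\xi\|\,\psi .
\]
For each $\rho>0$, the ratio $\psi/(1+\|\xi\|)$ has a positive lower bound at distance at least $\rho$ from $\mathcal C$. So if $\|\mu\|$ is small enough, depending on $\rho$,
\begin{equation}\label{decr}
\dot U\leq-\gamma\psi^2\qquad\text{whenever }{\rm dist}(s,\mathcal C)\geq\rho .
\end{equation}
Every solution is then bounded and comes within $\rho$ of $\mathcal C$ at arbitrarily late times.

We may assume that $\|\mu\|\leq1$, that $\rho<r/2$, and that the closed $r$-neighborhoods of the components are disjoint. On the compact shell $r/2\leq{\rm dist}(s,\mathcal C)\leq r$, the speed is bounded above and $\psi$ is bounded away from zero. By \eqref{decr}, crossing this shell lowers $U$ by at least some $\Delta>0$ which is independent of $\rho$ and $\mu$. Choose $\rho$ so that $U$ varies by less than $\Delta/2$ on the closed $\rho$-neighborhood of each component. Then choose $\delta$ so that \eqref{decr} holds.

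Call an excursion from the closed $\rho$-neighborhood of $\mathcal C$ {\em long} if it reaches distance $r$. Each long excursion lowers $U$ by at least $\Delta$. Between two consecutive long excursions the solution stays near one component, beginning and ending within $\rho$ of it, so $U$ rises by less than $\Delta/2$. Since $U$ is bounded below, there are only finitely many long excursions. \qed

\subsection{Saddle Components}

A mismatch can produce motion along a saddle component. We do not need to know what this motion is, because almost no trajectory stays to follow it. The proof is a cone argument of the kind used in the theory of normal hyperbolicity \cite{hps}.

\begin{proposition}\label{saddle}
Let $(a,\kappa)$ be regular and let $\mathcal C_0$ be a saddle component. There are $r,\delta>0$ such that if $\|\mu\|<\delta$, the set $\mathcal T$ of reduced states whose forward trajectories stay at distance at most $r$ from $\mathcal C_0$ has measure zero.
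\end{proposition}

\pf{Proposition \ref{saddle}} By Lemma \ref{spec} and compactness, there is a $\lambda>0$ such that, for $s$ in a compact neighborhood of $\mathcal C_0$, the matrix $B=A(s)-\lambda I$ has no imaginary eigenvalue and at least one eigenvalue with positive real part. Let $\Pi_+$ and $\Pi_-$ be its unstable and stable spectral projections. Define
\[
Y(s)=\int_0^\infty\Big[(e^{-tB}\Pi_+)'(e^{-tB}\Pi_+)-(e^{tB}\Pi_-)'(e^{tB}\Pi_-)\Big]dt .
\]
This symmetric matrix is smooth in $s$ and positive definite on the range of $\Pi_+$. It satisfies
\[
B'Y+YB=\Pi_+'\Pi_++\Pi_-'\Pi_-\geq\tfrac12I .
\]

Let $s(t)$ and $s(t)+d(t)$ be trajectories in $\mathcal T$, and put $q=d'Y(s)d$. Since $f(\cdot,0)$ vanishes on $\mathcal C_0$, the quantities $\dot s$, $\dot d$ and $\dot Y$ are $O(r+\delta)$. While $\|d\|\leq\rho$, we also have $\dot d=A(s)d+O(\rho+\delta)\|d\|$. We can therefore choose first $\rho$, and then $r$ and $\delta$, so small that
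\begin{equation}\label{cone}
\dot q\geq2\lambda q+\tfrac14\|d\|^2\quad\text{and}\quad|\dot q|<\tfrac14\rho^2\qquad\text{whenever }\|d\|\leq\rho .
\end{equation}
Suppose $\|d(0)\|<\rho$ and $q(0)>0$. By the first inequality, $q$ grows exponentially until $\|d\|$ reaches $\rho$, which it must do in finite time. At that time the two inequalities in \eqref{cone} contradict each other. Hence $d'Y(s)d\leq0$ whenever $s$ and $s+d$ lie in $\mathcal T$ and $\|d\|<\rho$.

Each point of $\mathcal T$ has a neighborhood of diameter less than $\rho$ on which $d_0'Y(s)d_0>0$ for some fixed vector $d_0$. In this neighborhood, $\mathcal T$ meets each line parallel to $d_0$ at most once. Since $\mathcal T$ is closed, Fubini's theorem shows that it has measure zero. \qed

\section{Analysis of the Overall System}

We now return to \eqref{overall}. We first find the motions associated with a single nondegenerate minimum, and then consider arbitrary initial states.

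\subsection{Equilibrium Analysis}\label{EA}

A solution $\bar x$ of \eqref{overall} is {\em steady} if it has one of the forms
\[
\bar x_i(t)=q+T_{\omega t}(\bar x_i(0)-q)\quad(\omega\neq0),\qquad\qquad\bar x_i(t)=\bar x_i(0)+tv_0\quad(\omega=0),
\]
with $q,v_0\in\R^2$ independent of $i$. We call $\omega$ its {\em angular velocity}. For a multi-point $x$ define
\[
x_c=\frac{\sum_ic_ix_i}{\sum_ic_i},\qquad I(x)=\sum_ic_i\|x_i-x_c\|^2,\qquad w_k(x)=\kappa_k(x_{j_k}-x_c)\wedge(x_{i_k}-x_c).
\]

\begin{theorem}\label{local}
Let $x^*$ be a nondegenerate minimum, where $(a,\kappa)$ need not be regular. There are $r,\delta,\lambda>0$ and analytic functions $\xi_\mu$ and $\omega(\mu)$ on the ball $\|\mu\|<\delta$, with $\xi_0=x^*$, for which the following statements hold.
\begin{enumerate}
\item Suppose the reduced state of a solution $x$ comes within $r$ of the circle of rotations of $x^*$. Then there is a steady solution $\bar x$ in the orbit of $\xi_\mu$, with angular velocity $\omega(\mu)$, such that the states of $x$ and $\bar x$ differ by $O(e^{-\lambda t})$. These steady solutions differ from one another only by a fixed rotation and translation.
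\item The angular velocity satisfies
\begin{equation}\label{omega}
\omega(\mu)=\frac{w(x^*)'\mu}{I(x^*)}+O(\|\mu\|^2).
\end{equation}
\item If $x^*$ is not collinear, then $w(x^*)\neq0$, and $\omega(\mu)\neq0$ outside an analytic hypersurface.
\item If $x^*$ is collinear, then $\bar x$ is collinear and translates along its line. Its speed is nonzero for $\mu$ outside an analytic hypersurface.
\end{enumerate}
\end{theorem}

Part 1) uses the standard slice reduction for relative equilibria \cite{krupa}; compare \cite{helmke,few,marina}. Part 2) uses a balance of moments, as in \cite{sun}.

\pf{Theorem \ref{local}} Near the circle, write the reduced state uniquely as $s=T_\theta\zeta$, with $\zeta$ in a small disc through $x^*$ transverse to the circle. Let $p$ be the average of the $x_i$. By symmetry, \eqref{overall} becomes
\[
\dot\zeta=g(\zeta,\mu),\qquad\dot\theta=\alpha(\zeta,\mu),\qquad\dot p=T_\theta\beta(\zeta,\mu),
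\]
where $g$, $\alpha$ and $\beta$ are analytic and vanish at $(x^*,0)$. The Jacobian $\partial g/\partial\zeta$ at that point is the map induced by $A(x^*)$ modulo the tangent to the circle. By Lemma \ref{spec} it is a stability matrix.

The implicit function theorem gives an analytic family of equilibria $\zeta_\mu$. A quadratic Lyapunov function shows that they attract a fixed neighborhood of $x^*$ at a fixed rate $\lambda$. Let $\xi_\mu$ be the position part of $\zeta_\mu$, and put $\omega(\mu)=\alpha(\zeta_\mu,\mu)$.

Integration gives $\theta(t)=\omega t+\theta_0+O(e^{-\lambda t})$ for some $\theta_0$. A second integration gives $p(t)=\bar p(t)+O(e^{-\lambda t})$, where $\bar p$ is an antiderivative of $T_{\omega t+\theta_0}\beta(\zeta_\mu,\mu)$. The triple $(\zeta_\mu,\omega t+\theta_0,\bar p(t))$ is itself a solution. If $\omega\neq0$, then $\bar p(t)=q+T_{\omega t+\theta_0}(\omega J)^{-1}\beta(\zeta_\mu,\mu)$ for some $q$. If $\omega=0$, then $\bar p$ is affine in $t$. In both cases the solution is steady, and 1) follows.

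For 2), take the wedge product of $\bar x_i-\bar x_c$ with \eqref{agent} and sum over $i$. The gradient terms cancel edge by edge, and the mismatch terms sum to $w(\bar x)'\mu$. Along a steady solution, $\dot{\bar x}_i=\dot{\bar x}_c+\omega J(\bar x_i-\bar x_c)$ and $\ddot{\bar x}_i=\omega J\dot{\bar x}_i$. Therefore
\[
\omega I(\bar x)+\omega\sum_iM_i(\bar x_i-\bar x_c)'\dot{\bar x}_i=w(\bar x)'\mu .
\]
The functions $I$ and $w$ are constant on orbits, and $\omega$, $\dot{\bar x}_i$ and $\xi_\mu-x^*$ are all $O(\|\mu\|)$. This gives \eqref{omega}.

For 3), suppose that $w(x^*)=0$, and translate so that $x_c^*=0$. Then each edge lies on a line through the origin. Choose an agent $i$ with $x_i^*\neq0$, and let $\ell$ be the line spanned by $x_i^*$. If an edge joins an agent on $\ell$ to an agent off $\ell$, the former is at the origin. So rotating the agents on $\ell$ about the origin, while holding the others fixed, preserves all edge lengths and hence $V$.

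Some agent $j$ is off $\ell$, and this motion changes $\|x_i-x_j\|$ to first order. That is impossible, because a nondegenerate minimum is a strict local minimum modulo translations and rotations. Thus $w(x^*)\neq0$. By \eqref{omega}, the analytic function $\omega$ has a nonzero gradient at $0$, and its zero set in a small ball is an analytic hypersurface.

For 4), the solution which starts at $x^*$ (at rest in the inertial case) stays on the line containing $x^*$. By 1), it converges to a steady solution, which must therefore have $\omega=0$ and lie on that line. Summing \eqref{agent} gives $(\sum_ic_i)v_0=\sum_k\kappa_k\mu_k\bar z_k$. The signed lengths of the edge vectors $\bar z_k$ along the line are analytic in $\mu$, and not all of them vanish at $\mu=0$. The signed speed is thus analytic, with a nonzero gradient at $0$. \qed

The next lemma shows that case 4) does not arise when there is a target. It is proved in the appendix.

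\begin{lemma}\label{line}
A collinear critical point with a positive semidefinite Hessian is a global minimizer of $V$. If $a$ is realizable, then no nondegenerate minimum is collinear.
\end{lemma}

At a target the stress \eqref{sigma} is zero, so the Hessian is positive semidefinite with kernel $\{u:z\cdot u=0\}$. An infinitesimally rigid target is therefore a nondegenerate minimum. Theorem \ref{local} and Lemma \ref{line} give the following.

\begin{corollary}\label{aligned}
Let $y$ be any infinitesimally rigid target, let the gains be any positive numbers, and let the agents obey \eqref{agent}. For all sufficiently small $\mu$ outside an analytic hypersurface, every solution which starts sufficiently near the orbit of $y$ (with small velocities in the inertial case) converges exponentially fast to a rigid rotation with nonzero angular velocity.
\end{corollary}

\subsection{Non-Equilibrium Analysis}\label{NEA}

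We can now state the main result, in which the initial state is not required to be near a target.

\begin{theorem}\label{main}
Let $\G$ be a rigid graph with $n\geq3$ vertices, and let the agents obey \eqref{agent}, in either the kinematic or the inertial case. Let $(a,\kappa)$ be regular. This is so, in particular, in each of the following cases:
\begin{itemize}
\item[(a)] $\G$ is minimally rigid, $\kappa$ is arbitrary, and $a=\phi(y)$ with $y$ generic;
\item[(b)] $a=\phi(y)$ with $(y,\kappa)$ generic;
\item[(c)] $\kappa$ is arbitrary and $a\in(0,\infty)^m$ is generic.
\end{itemize}
Then $V$ has finitely many orbits of local minima. There are $\delta,\lambda>0$ and a finite union $\mathcal H$ of analytic hypersurfaces in the ball $\|\mu\|<\delta$ such that the following statements hold for each $\mu$ in this ball.
\begin{enumerate}
\item Every solution of \eqref{overall} exists on $[0,\infty)$. There is an open set of initial states, whose complement has measure zero, from which
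\[
x(t)-\bar x(t)=O(e^{-\lambda t}).
\]
Here $\bar x$ is one of the steady solutions which Theorem \ref{local} associates with a local minimum $x^*$. Its shape is within $O(\|\mu\|)$ of that of $x^*$.
\item If $\mu\notin\mathcal H$, then $\bar x$ is not at rest. If $x^*$ is not collinear, it rotates about a fixed point with the nonzero angular velocity \eqref{omega}. If $x^*$ is collinear, it drifts along a line at a nonzero constant speed.
\item If $\mu\notin\mathcal H$ and $a$ is realizable, as in (a) and (b), then $\bar x$ is always a rotation. The same is true in (c) when $a$ is sufficiently close to $\phi(y)$ for a generic $y$.
\end{enumerate}
\end{theorem}

\pf{Theorem \ref{main}} Regularity in cases (a)--(c) is Theorem \ref{generic}. As noted in \S\ref{RS}, the local minima in $\mathcal X$ form finitely many circles, and the remaining components of $\mathcal C$ are finitely many saddle components.

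Choose $r$, $\delta$ and $\lambda$ small enough that Theorem \ref{local} applies to every circle and Proposition \ref{saddle} applies to every saddle component. Then decrease $\delta$ so that Proposition \ref{trap} holds for this $r$. Fix $\mu$ with $\|\mu\|<\delta$. The reduced solutions exist on $[0,\infty)$, and the average position is obtained from them by integration, so all solutions of \eqref{overall} exist on $[0,\infty)$.

Let $\mathcal O$ be the set of reduced states whose trajectories are, at some time, at distance less than $r$ from a circle of minima. This set is open. By Proposition \ref{trap}, a trajectory which starts outside $\mathcal O$ lies, from some integer time on, in one of the null sets $\mathcal T$ of Proposition \ref{saddle}. The time-$t$ maps of the flow are local diffeomorphisms, so preimages of null sets are null. The complement of $\mathcal O$ is therefore contained in a countable union of null sets.

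The full state space is the product of the reduced state space and $\R^2$. Thus $\mathcal O\times\R^2$ is open and has full measure, and Theorem \ref{local} applies to every solution which starts in it. This proves 1). Statement 2) follows on taking for $\mathcal H$ the union of the hypersurfaces in Theorem \ref{local}, one for each circle.

The first part of 3) follows from Lemma \ref{line}. For the second, note that $\phi$ is proper on $\mathcal X$. The image under $\phi$ of the collinear multi-points is therefore closed, and its dimension is at most $n-1<2n-3$. Since $\phi$ has generic rank $2n-3$, this image does not contain $\phi(y)$ for generic $y$. If $a$ is close enough to $\phi(y)$, then $V(y)$ is smaller than the value of $V$ at every collinear multi-point. By Lemma \ref{line}, no local minimum is collinear. \qed

\section{Concluding Remarks}

For generic data and small mismatches, the rotation found in \cite{mou} is the fate of almost every trajectory, whether or not that trajectory approaches the intended shape. Unequal masses and damping do not prevent it. By \eqref{omega}, the masses do not even affect its speed to first order.

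Several questions are left open. On a graph with redundant edges, we have not proved regularity when the gains are prescribed and the distances are at the same time exactly realizable. In that situation Corollary \ref{aligned} applies, while Theorem \ref{main} is only guaranteed to apply after an arbitrarily small generic change of the data. The bound $\delta$ depends on the graph and on the parameters, and we have not estimated it. Finally, Lemma \ref{kn} and the count which ends the proof of Proposition \ref{rigid} are specific to the plane. We do not know whether a rigid graph in three dimensions can have a flexible local minimum for an open set of distances.

\section{Appendix}

\pf{Lemma \ref{con}} It suffices to treat one nonempty set $F$. The image $\mathcal M$ of $\pi_F\phi$ is semialgebraic, of dimension $r_F$. By (S1) and (S2), there is a semialgebraic set $\mathcal M_0$ of smaller dimension such that, for each point of $\mathcal M\setminus\mathcal M_0$, the set $\mathcal M$ is an $r_F$-dimensional manifold near that point and $\pi_F\phi$ has rank $r_F$ along its whole fiber. Since $\pi_F\phi$ has rank $r_F$ on a dense open set, the preimage of $\mathcal M_0$ has empty interior. A generic $y$ therefore avoids it.

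For such a $y$ and every $z$ in its fiber, $\pi_F(z\cdot\Z^2)$ is the tangent space of $\mathcal M$ at $\pi_F\phi(y)$. This proves 1). If $\tau\in\mathcal S_F(y)$, it follows that $\tau\perp z\cdot\Z^2$, that is, $z\in K(\tau)^2$. So the whole fiber lies in the linear space $K(\tau)^2$. The rank of $\pi_F\phi$ is maximal at $z$, and hence constant nearby. The fiber is therefore a manifold with tangent space $\{u:\pi_F(z\cdot u)=0\}$, and this space also lies in $K(\tau)^2$. \qed

\pf{Lemma \ref{spec}} Let $G$ be the Hessian of $V$ on $\R^{2n}$ at a critical point. The eigenvalues of the linearization of \eqref{overall} at $\mu=0$ are the roots of
\[
\chi(\lambda)=\det(\lambda^2M+\lambda C+G).
\]
Those of $A$ are obtained by removing the two zero roots which come from translations.

If $\lambda$ is a root, then $\lambda^2\,u^*Mu+\lambda\,u^*Cu+u^*Gu=0$ for some complex $u\neq0$, where $u^*$ is the conjugate transpose. The three coefficients are real, with $u^*Mu\geq0$ and $u^*Cu>0$. Hence there is no nonzero imaginary root, and if $G\geq0$ there is no root with positive real part.

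In an orthonormal basis adapted to $\ker G\oplus(\ker G)^\perp$,
\[
\chi(\lambda)=\lambda^{\dim\ker G}\big(\det C_{11}\det G_{22}+O(\lambda)\big),
\]
where the diagonal blocks $C_{11}$ and $G_{22}$ are nonsingular. So zero has multiplicity exactly $\dim\ker G$. At a nondegenerate minimum this dimension is $3$, which proves the first claim.

Along a saddle component, the degree of $\chi$, its leading coefficient and the multiplicity of the zero root are constant. No root can then enter or leave the open right half-plane. At least one root lies there, because the least eigenvalue of $\lambda^2M+\lambda C+G$ is negative at $\lambda=0$ and positive for large $\lambda$. \qed

\pf{Lemma \ref{line}} After a rotation, $z=(z^1,0)$. For $q\in\Z$ and $u=(0,q)$ we have $z\cdot u=0$, so $\sigma'(q\circ q)=Q_{\sigma,z}(u,u)\geq0$. Hence $\sigma'(y\cdot y)\geq0$ for all $y\in\Z^2$, while criticality gives $\sigma'(z\cdot z)=0$. Since $V$ is a convex function of the squared lengths,
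\[
V(y)\geq V(z)+\tfrac12\sigma'(y\cdot y-z\cdot z)\geq V(z).
\]
If $a$ is realizable, it follows that $V(z)=0$ and $\sigma=0$. The kernel of the Hessian then contains $\{0\}\times\Z$, which has dimension $n-1\geq2$. So $z$ is not a nondegenerate minimum. \qed

\end{document}
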